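# Page Placement by Grouping Users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the page placement theorem of Meyerson, Munagala and Plotkin. Users in a metric space each request one page, and all caches have the same bounds on the pages they can store and the users they can serve. For feasible instances, those authors obtained 5 times the optimum latency while exceeding both bounds by $O(\log |C|)$, where $|C|$ is the number of caches. We obtain the same latency deterministically, exceeding the bounds by a factor of at most 15. The proof rounds the natural linear program with one greedy grouping of the users and one minimum cost flow. When identical caches can be bought at a uniform price, with several allowed per location, the same grouping gives an 8-approximation that respects all capacities.

## 1 Introduction

A web cache runs short of two resources: memory for pages and capacity for requests. Users who want the same page share the first resource but not the second, and this makes the two bounds awkward to round together. We avoid the difficulty by packing users into small groups, each of which wants a single page. A bound on the number of groups per cache then controls both resources, and assigning groups to caches is a flow problem. Throughout, distances are metric and all caches have the same capacities, as in [7].

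First, we treat PAGE-PLACEMENT, where the caches are given. The main result of Meyerson, Munagala and Plotkin [7, Theorems 1 and 2] is a randomized algorithm whose total latency on a feasible instance is at most 5 times optimal. Except with probability $2/|C|+2/|C|^5$, it exceeds the page capacity by a factor of at most $(3e+6)\log|C|$ and the user capacity by a factor of at most $1+18\log|C|$. We keep the ratio 5, replace both factors by 15, and remove the randomness. This implies their result with its stated constants: both of their factors exceed 15 when $|C|\ge3$, and their probability bound is vacuous when $|C|\le2$.

Second, we treat CACHE-PLACEMENT, where caches are bought at a uniform price and may share a location. Our groups give an 8-approximation, in place of the 13.325 of [7, Theorem 4].

Finally, we extend the PAGE-PLACEMENT result to unequal page sizes and user demands, and to bounds on update latency.

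### 1.1 Previous Work

The proof in [7] relocates the users by a preliminary flow and adds a cutting plane to the linear program. It then scales the solution twice, rounds in two random layers, and repairs the assignment of the users left over. Its analysis takes several Chernoff estimates.

The closest later work is by Guha and Munagala [5], who first obtained a constant blowup of both capacities, with latency ratio 13. They keep the cutting plane, open copies of each page by a rounding for capacitated facility location, and pack the copies by the generalized assignment rounding of Shmoys and Tardos [9]. (We quote their ratio from [1] and describe their method from memory.) Our proof of the main theorem needs neither the cutting plane nor these two rounding theorems, and it retains the ratio 5. Its only outside tools are linear programming and the integrality of minimum cost flows.

Without user capacities the problem is known as data placement, and constant ratios are possible with no blowup [2, 3, 11, 4]. Those results do not bound the number of users at a cache.

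Several of our ingredients are borrowed. Filtering is due to Lin and Vitter [6]. Clustering greedily in order of filtered radius is due to Shmoys, Tardos and Aardal [10], and treating heavy and light clusters separately is common in capacitated facility location. The plan of forming copies first and packing them afterwards appears in [7, Section 4] and [5], and clustering followed by a flow appears in [2, 3]. The two capacities are merged into one in [7, Theorem 3], for the case without replication. Our contribution is the grouping rule below, together with an explicit fractional assignment of the groups whose load and cost can be read off directly.

### 1.2 Organization of the Paper

Section 2 contains the whole proof of the main theorem. Section 3 reuses the groups for CACHE-PLACEMENT. Section 4 gives the extensions, and Section 5 lists some remaining questions.

## 2 The PAGE-PLACEMENT Problem

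An instance has a set $U$ of users and a set $C$ of caches in a metric space with distance $d$. User $u$ requests a page $p_u$ from a set $P$. A solution sends each user to a cache, and each cache stores the pages that its users request. The solution is *feasible* if every cache stores at most $A$ pages and serves at most $B$ users. Here $A$ and $B$ are positive integers, written $cap_p$ and $cap_u$ in [7]. The cost is the total distance from users to their caches. We assume that a feasible solution exists, and write $OPT$ for the least cost of one.

A cache never stores more pages than it has users, so we may assume $A\le B$. The size limit for groups is $t=\lfloor B/A\rfloor\ge1$, which satisfies

$$At\le B\le 2At. \tag{1}$$

### 2.1 Algorithm

**Step 1: Relax.** Let $x_{uc}$ be the extent to which user $u$ goes to cache $c$, and $y_{pc}$ the extent to which $c$ stores page $p$. Solve the following linear program in nonnegative variables.

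$$\text{Minimize } \sum_u\sum_c d(u,c)\,x_{uc}$$

$$\begin{array}{rcll}
\sum_c x_{uc}&=&1&\forall u\in U\\
x_{uc}&\le&y_{p_uc}&\forall u\in U,\ c\in C\\
\sum_p y_{pc}&\le&A&\forall c\in C\\
\sum_u x_{uc}&\le&B&\forall c\in C
\end{array}$$

Put $D_u=\sum_c d(u,c)x_{uc}$. Every feasible solution gives a feasible point of the program, so $\sum_uD_u\le OPT$.

**Step 2: Filter.** Each user $u$ keeps the nearest fifth of its assignment. That is, it visits the caches in order of distance and takes the mass $x_{uc}$ from each, possibly taking only part of the last, until it has mass $1/5$. Let $z_{uc}$ be five times the mass taken from $c$. Then $\sum_c z_{uc}=1$ and $z_{uc}\le5x_{uc}$. Define

$$S_u=\{c:z_{uc}>0\},\qquad r_u=\max_{c\in S_u}d(u,c),\qquad e_u=\sum_c d(u,c)z_{uc}.$$

The discarded four fifths lie at distance at least $r_u$ from $u$, so

$$e_u+4r_u\le5D_u. \tag{2}$$

**Step 3: Group.** While ungrouped users remain, choose one with the smallest radius $r_j$ and make it the *leader* $j$ of a new group. Add ungrouped users $u$ with $p_u=p_j$ and $S_u\cap S_j\ne\emptyset$, until the group has $t$ members or no such user is left. The group is *full* if it has $t$ members, and *short* otherwise.

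**Step 4: Assign.** Sending group $G$ to cache $c$ costs $\sum_{u\in G}d(u,c)$. Find the cheapest assignment of groups to caches in which every cache receives at most $15A$ groups. Send each user to the cache of its group.

Step 4 is a minimum cost flow problem with integer supplies and capacities. Hence, if a fractional assignment exists, an integral one of no greater cost can be found in polynomial time [8].

### 2.2 Analysis

It suffices to exhibit a cheap fractional assignment for Step 4. We start with two properties of the groups.

**Lemma 1.** *(a) If $u$ belongs to the group led by $j$, then $r_j\le r_u$ and $d(u,j)\le2r_u$. (b) If $j$ and $j'$ lead different short groups for the same page, then $S_j\cap S_{j'}=\emptyset$.*

*Proof.* (a) User $u$ was ungrouped when $j$ was chosen, so $r_j\le r_u$. Going through a cache in $S_u\cap S_j$ gives $d(u,j)\le r_u+r_j\le 2r_u$.

(b) Say $j$ was chosen first. Its group had room to spare, so it would have taken $j'$ if the two sets met. □

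In our fractional assignment, a short group follows its leader $j$, and a full group follows the average of its members:

$$w_{Gc}=\begin{cases}z_{jc}&\text{if $G$ is short,}\\[4pt] \dfrac1t\displaystyle\sum_{v\in G}z_{vc}&\text{if $G$ is full.}\end{cases}$$

In both cases $\sum_c w_{Gc}=1$. To bound the load on a cache, we charge short groups to its page capacity and full groups to its user capacity.

**Lemma 2.** *For every cache $c$, $\sum_G w_{Gc}\le15A$.*

*Proof.* By Lemma 1(b), at most one short group for each page $p$ has $w_{Gc}>0$. If $j$ is its leader, then $w_{Gc}=z_{jc}\le5x_{jc}\le5y_{pc}$. The short groups therefore contribute at most $5\sum_p y_{pc}\le5A$.

The full groups are disjoint, so by (1) they contribute at most $\frac1t\sum_v 5x_{vc}\le5B/t\le10A$. □

Next we bound the cost. It matches the left side of (2), which is the reason for keeping exactly one fifth in Step 2.

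**Lemma 3.** *For every group $G$, $\ \sum_{u\in G}\sum_c w_{Gc}\,d(u,c)\le\sum_{u\in G}(4r_u+e_u)$.*

*Proof.* Let $j$ be the leader. If $G$ is short, it uses only caches in $S_j$. By Lemma 1(a), each of these is within $d(u,j)+r_j\le3r_u$ of any member $u$.

If $G$ is full, then for $u,v\in G$, going from $u$ to $c$ through $j$ and $v$ gives $d(u,c)\le2r_u+2r_v+d(v,c)$. Since $|G|=t$, the cost is

$$\frac1t\sum_{u,v\in G}\sum_c z_{vc}\,d(u,c)\;\le\;\frac1t\sum_{u,v\in G}(2r_u+2r_v+e_v)\;=\;\sum_{u\in G}(4r_u+e_u).\qquad\square$$

The main theorem follows.

**Theorem 1.** *Given a feasible instance of* PAGE-PLACEMENT *with metric distances and uniform capacities $A$ and $B$, the algorithm finds, in deterministic polynomial time, a solution of cost at most $5\,OPT$ in which every cache stores at most $15A$ pages and serves at most $15B$ users.*

*Proof.* By Lemma 2, $w$ is a feasible fractional assignment for Step 4. By Lemma 3 and (2), its cost is at most $5\sum_uD_u\le5\,OPT$. Step 4 therefore finds an integral assignment within this cost.

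Each group has one page and at most $t$ users. A cache with at most $15A$ groups thus has at most $15A$ pages and at most $15At\le15B$ users. □

## 3 The CACHE-PLACEMENT Problem

Now let $C$ be a set of locations in the metric space. Any number of caches may be opened at a location, at price $f$ each, and every cache must respect the capacities $A$ and $B$. The cost is the total distance plus the total price, and $OPT$ is its minimum. We again assume $A\le B$ and use $t=\lfloor B/A\rfloor$. By (1), any $A$ groups fit into one cache.

### 3.1 Algorithm

Add to the program of Step 1 a variable $o_c\ge0$ for the number of caches at $c$. Add $f\sum_c o_c$ to the objective, and replace the last two constraints by

$$y_{pc}\le o_c,\qquad \sum_p y_{pc}\le Ao_c,\qquad \sum_u x_{uc}\le Bo_c.$$

This is a relaxation, so an optimal point satisfies $\sum_uD_u+fk\le OPT$, where $k=\sum_c o_c$.

Run Steps 2 and 3, but keep the nearest third of each assignment and multiply it by three. Then $z_{uc}\le3x_{uc}$ and $r_u\le\frac32D_u$, and Lemma 1 holds as before.

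Next choose locations as in [10]. Scan all users in nondecreasing order of radius, ignoring their pages. Select a user $h$ if $S_h$ is disjoint from the sets of all users selected so far, and declare one location in $S_h$ a *hub*.

Send each group to the hub nearest its leader. At a hub that receives $m$ groups, open $\lceil m/A\rceil$ caches and put at most $A$ groups in each.

### 3.2 Analysis

We first count the groups and the hubs.

**Lemma 4.** *There are at most $5Ak$ groups and at most $3k$ hubs.*

*Proof.* Summing the user constraints gives $|U|\le Bk$, so there are at most $Bk/t\le2Ak$ full groups.

The leader $j$ of a short group satisfies $1=\sum_c z_{jc}\le3\sum_{c\in S_j}y_{p_jc}$. By Lemma 1(b), there are at most $3\sum_{p,c}y_{pc}\le3Ak$ short groups.

A selected user $h$ satisfies $1\le3\sum_{c\in S_h}o_c$. These sets $S_h$ are disjoint, so there are at most $3k$ hubs. □

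**Theorem 2.** CACHE-PLACEMENT *with metric distances, identical caches of uniform price, and any number of caches allowed per location has a deterministic polynomial-time 8-approximation that respects both capacities.*

*Proof.* The capacities hold by construction. By Lemma 4, we open at most $5Ak/A+3k=8k$ caches.

For each leader $j$ there is a selected user $h$, possibly $j$ itself, with $r_h\le r_j$ and $S_h\cap S_j\ne\emptyset$. The hub of $h$ is within $r_j+2r_h\le3r_j$ of $j$. By Lemma 1(a), a member $u$ of the group of $j$ travels at most $2r_u+3r_j\le5r_u\le\frac{15}2D_u$. The total cost is at most $\frac{15}2\sum_uD_u+8fk\le8\,OPT$. □

## 4 Extensions

We return to PAGE-PLACEMENT and consider two variants from [7, Section 5].

### 4.1 Page Sizes and User Demands

Let page $p$ have size $0<s_p\le A$, and let user $u$ have demand $0<b_u\le B$. The capacities now bound total size and total demand, and the distance traveled by $u$ is weighted by $b_u$.

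For this variant only, we replace the flow by the theorem of Shmoys and Tardos [9]. Suppose jobs of size at most $q$ are assigned fractionally to machines, with load at most $T$ on each machine and with a cost for each job–machine pair. Their theorem finds, in polynomial time, an integral assignment of no greater cost with all loads at most $T+q$.

**Theorem 3.** *For feasible metric instances with page sizes, user demands and uniform capacities, we can find in deterministic polynomial time a solution of cost at most $5\,OPT$ that exceeds each capacity by a factor of at most 12.*

*Proof.* Insert the weights $s_p$ and $b_u$ into the linear program, and filter as in Step 2. Write $b(G)$ for the total demand of $G$. In Step 3, stop adding to a group for page $p$, and call it full, as soon as $b(G)\ge Bs_p/A$. Lemma 1 still holds.

Give $G$ the size $q_G=\max(s_p/A,\ b(G)/B)$. This equals $s_p/A$ for a short group and $b(G)/B$ for a full one. It is at most 2, because $b(G)<Bs_p/A+B$.

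Let a short group follow its leader, and set $w_{Gc}=\sum_{v\in G}b_vz_{vc}/b(G)$ for a full group. As in Lemma 2,

$$\sum_G q_Gw_{Gc}\le\frac5A\sum_p s_py_{pc}+\frac5B\sum_v b_vx_{vc}\le10.$$

The computation of Lemma 3, with weight $b_ub_v/b(G)$ in place of $1/t$, bounds the cost by $\sum_u b_u(4r_u+e_u)\le5\,OPT$. Rounding by [9] leaves groups of total size at most 12 on each cache. The cache then holds pages of total size at most $12A$ and demand at most $12B$. □

### 4.2 Update Latency

A bound on the distance from a page's server to its copies forbids certain pairs $(p,c)$. Fix $y_{pc}=0$ for these pairs, and delete the corresponding group–cache edges in Step 4. A group for page $p$ has $w_{Gc}>0$ only if $y_{pc}>0$, so $w$ uses no deleted edge. Theorem 1 therefore holds for feasible instances of this restricted problem, and the update bounds are met exactly.

## 5 Open Problems

Our groups are interchangeable because every cache has the same ratio $B/A$. We do not know an equally short argument when this ratio varies from cache to cache. We also chose the factor 15 for brevity, and it would be interesting to find the smallest blowup that permits latency ratio 5. Finally, the linear program serves only to supply $z$ and the radii. Can suitable values be found by a simple combinatorial method?
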